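# Identifying Causal Effects with Shared Mechanisms Is Π¹₁-Complete over Countable Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite acyclic causal diagrams in which several variables, hidden or observed, are known to be generated by the same mechanism. All variables range over one discrete domain, and the observational distribution is assumed to be strictly positive. We prove that identifiability of a causal effect $P(y\mid do(x))$ is $\Pi^1_1$-complete over a countably infinite domain, and $\Pi^0_1$-complete over the class of all finite domains. Both results hold even if all roots have one common distribution and all other variables use one common mechanism with two inputs. Hence no effective extension of the do-calculus is sound and complete for shared mechanisms. Over an infinite domain, neither identifiability nor its failure is definable in first-order arithmetic, and some effects are unidentifiable although no finite or computable pair of models shows it.

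## 1 Introduction

A causal effect is *identifiable* if the observational distribution determines it. When the only assumption is a causal diagram, identifiability is well understood. It is decidable in polynomial time, every positive answer has a derivation in the do-calculus, and every negative answer has a finite counterexample [8, 15, 17].

This theory treats the mechanisms of different variables as unrelated. Kawamoto, Sato, and Suenaga make that convention explicit in their statistical causality language (StaCL) [10]: a data generator may use each function symbol *at most once*. In applications, however, one instrument takes several readings, and several subjects come from one population. StaCL can state such knowledge by equations $f=f'$ between function symbols. Its authors leave completeness and a decision procedure for future work.

We determine how hard identification becomes when these equations are the only addition to the diagram.

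**Contributions.** We prove the following, for discrete variables with a common domain and a strictly positive observational distribution.

- Identifiability over $\mathbb N$ is $\Pi^1_1$-complete, that is, exactly as hard as well-foundedness of computable trees. Identifiability over all finite domains is $\Pi^0_1$-complete.
- One constant and one binary function symbol suffice for both results.
- Some effect is identifiable over every finite domain, and among computable models over $\mathbb N$, but is not identifiable over $\mathbb N$.
- Validity in StaCL over $\mathbb N$, with distinct symbols sampling independently, is $\Pi^1_1$-hard.

**Related Work.** Tikka et al. [19] prove that non-identifiability is NP-hard under context-specific independence. Kivva et al. [11] prove that the do-calculus is incomplete for identification from arbitrary collections of marginal and interventional distributions. Rabel and Runge [16] give a sound identification method for models assembled from repeated kernels, and leave its completeness open. These results are all compatible with the existence of a stronger, complete calculus. For shared mechanisms, we rule this out.

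Li [13] and Kühne and Yashfe [12] prove that implication between conditional independence statements is undecidable. Ibeling et al. [9] deduce that some causal languages with summation have no recursive axiomatization. First-order probability logics can be non-arithmetical [1]. In those problems the input imposes a list of constraints, or a quantified formula, on a distribution. Our input is one labeled acyclic graph, and every choice of kernels is a model of it. Determinacy of conjunctive queries [6] is an undecidable problem of a similar form in database theory.

Our proof borrows several classical ideas. We encode a group presentation on two tracks, following Mihailova's fibre product [14]. We pass to finite-dimensional multiplicity spaces in the manner of Clifford theory [5]. We obtain unipotent matrices from the Baumslag–Solitar relation [4], and high undecidability from recurring computations [2, 7].

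## 2 Illustrating Example

We begin with an effect that is identifiable because a mechanism is shared.

**Example 1 (Lost allocation list).** A patient has a hidden trait $u$ with distribution $d$, chooses a treatment $x=f(u)$, and has an outcome $y=a(u,x)$. Here $f$ and $a$ are randomized. The effect
$$P(y\mid do(x))=\sum_u d(u)\,a(y\mid u,x)$$
is not identifiable from $P(x,y)$.

Suppose that a calibration study reveals $a$. In a further trial, a treatment $z$ is drawn from a known positive distribution $c$ and given to two subjects. One has a hidden trait drawn from $d$. The other has a recorded trait $v$, which takes every value with positive probability. Both outcomes are recorded, but the record of $z$ is lost.

Suppose that $d$ and $d'$ both explain these data. Fix an outcome $s$, and let $\delta(z)=\sum_u(d-d')(u)\,a(s\mid u,z)$. Comparing the probabilities that both subjects have outcome $s$ gives
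$$\sum_z c(z)\,a(s\mid v,z)\,\delta(z)=0\qquad\text{for every }v.$$
Multiplying by $(d-d')(v)$ and summing over $v$ gives $\sum_z c(z)\delta(z)^2=0$. Thus $\delta=0$, and the effect is identifiable without any rank assumption on $a$.

**Overview of the Reduction.** In Example 1, two uses of $a$ form a positive operator that can be cancelled from an equation. Chains of such operators behave like words in a group. We build a diagram in which two observationally equivalent models differ by a unitary operator, and the data force this unitary to respect a given group presentation.

Because probabilities are summable, the positive operators are compact. Compactness yields finite-dimensional representations of an infinitely generated subgroup. Their eigenvalues describe an infinite computation of a counter machine that returns to its first instruction infinitely often. Conversely, every such computation yields two models with the same data and different effects. The proofs are in the Appendix.

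## 3 Data Generators with Shared Mechanisms

**Data Generators.** A *data generator* $g$ assigns a term $f(v_1,\dots,v_k)$ to each variable $v$ in a finite set. Here $f$ is a symbol of arity $k\ge0$, and the $v_i$ are variables, called the parents of $v$. The parent relation must be acyclic. Symbols of arity $0$ are *constants*, and the variables they generate are *roots*. A symbol may be used any number of times.

**Interpretations.** Let $\mathcal O$ be a finite or countably infinite domain. An *interpretation* $\xi$ assigns a probability kernel $f(\cdot\mid o_1,\dots,o_k)$ on $\mathcal O$ to each symbol $f$. The joint distribution $P_\xi$ is the product of the kernels of all variables. Thus different uses of a symbol share a kernel but have independent randomness. The intervention $do(x=o)$ replaces the factor of the single variable $x$ by the point mass at $o$.

**Definition 1 (Identifiability).** An *instance* consists of a data generator, a set $\boldsymbol v$ of observed variables, and two variables $x,y\in\boldsymbol v$. A *counterexample over $\mathcal O$* is a pair $\xi,\xi'$ of interpretations such that:

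- $P_\xi(\boldsymbol v)=P_{\xi'}(\boldsymbol v)$, and this distribution is strictly positive;
- $P_\xi(y\mid do(x=o))\ne P_{\xi'}(y\mid do(x=o))$ for some $o\in\mathcal O$.

The instance is *identifiable over $\mathcal O$* if it has no counterexample over $\mathcal O$.

Recall that $\Pi^0_1$ sets are complements of recursively enumerable sets. A $\Pi^1_1$ set is defined by a universal quantifier over reals followed by an arithmetical condition. Hardness refers to many-one reductions.

**Theorem 1 (Complexity of identification).**

1. *The set of instances identifiable over $\mathbb N$ is $\Pi^1_1$-complete.*
2. *The set of instances identifiable over every finite domain is $\Pi^0_1$-complete.*

*Both statements remain true for data generators that use only one constant and one binary symbol.*

## 4 Trajectories and Groups

In this section, we translate computations into representations of a group.

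**Trajectories.** Let $F(t,t')$ be an integer polynomial in two $k$-tuples of variables. A *trajectory* of $F$ is a sequence $(t_n)_{n\in\mathbb Z}$ in $(0,\infty)^k$ such that $F(t_n,t_{n+1})=0$ for all $n$, and the first coordinate $t_{0,1}$ of $t_0$ is not $1$.

**Proposition 1 (Hardness of trajectories).**

1. *Having a trajectory is $\Sigma^1_1$-hard.*
2. *From a deterministic two-counter machine, one can compute a polynomial that has a periodic trajectory if the machine halts, and no trajectory otherwise.*

**The Group of a Polynomial.** Write $F=\sum_\nu F_\nu\,(t,t')^\nu$, where $\nu$ ranges over a finite subset of $\mathbb N^{2k}$. Take the generators
$$\mathcal P=\{p_0,p_1,\dots,p_k,m_1,\dots,m_5\}$$
and one more generator $\tau$. Define
$$\alpha^{(n)}=\tau^n\alpha\tau^{-n},\qquad m=m_1\cdots m_5,$$
$$p^\nu=\prod_{i=1}^k p_i^{\nu_i}\prod_{i=1}^k\big(p_i^{(1)}\big)^{\nu_{k+i}},\qquad m_\nu=p^\nu m\,(p^\nu)^{-1}.$$
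We impose the following relations.

- **(G1)** $m^{(1)}=m$ and $p_0mp_0^{-1}=m^2$.
- **(G2)** The $2k$ elements $p_i,p_i^{(1)}$ with $1\le i\le k$ commute pairwise.
- **(G3)** The elements $m_\nu$ commute pairwise, and $\prod_\nu m_\nu^{F_\nu}=1$.

Let the alphabet $\Delta$ consist of the generators and a formal inverse $\bar\delta$ of each generator $\delta$. We write $\varepsilon$ for the empty word. For a word $\alpha$, let $\alpha^*$ be obtained by reversing $\alpha$ and exchanging $\tau$ with $\bar\tau$. All other letters are left unchanged.

Let $\mathcal R$ contain the words $\delta\bar\delta$ and $\bar\delta\delta$, the relations (G1)–(G3) written as relators, and the image of each of these words under $*$. Let $\Gamma$ be the group of words modulo insertion and deletion of members of $\mathcal R$. Let $\Lambda$ be the subgroup generated by all $p^{(n)}$ with $p\in\mathcal P$ and $n\in\mathbb Z$. The *target word* is
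$$\omega=p_1\,m\,p_1^{-1}m^{-1}.$$

We call a finite-dimensional complex representation $\rho$ of $\Lambda$ *positive* if every $\rho(p^{(n)})$ is diagonalizable with positive real eigenvalues.

**Proposition 2 (Positive representations).** *If $\rho(\omega)\neq1$ for some positive representation $\rho$, then $F$ has a trajectory.*

## 5 Diagrams for Group Presentations

We now build an instance $I_F$ from this presentation. The construction uses an absolute constant $\ell\ge1$, fixed in Appendix C.1.

**Links and Gates.** A *track* is a sequence of roots generated by a constant $c$. We call these roots *wires*. A *link* between consecutive wires $u,u'$ consists of a variable $z$, its *centre*, and two *readings*
$$s=a(u,z),\qquad s'=a(u',z).$$
All links use the same binary symbol $a$.

In a *$p$-link*, the centre is a fresh root generated by a constant $c_p$. Here $p$ is a letter of $\Delta\setminus\{\tau,\bar\tau\}$ or one of ten auxiliary labels $q_1,\dots,q_{10}$. We *spell* a word along a track letter by letter. The letter $\tau$ is spelled by links $q_1,\dots,q_{10}$, the letter $\bar\tau$ by links $q_{10},\dots,q_1$, and any other letter $p$ by one $p$-link.

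For $1\le j\le\ell$, a *$j$-gate* consists of one link on each of two tracks. Their centres are $b_{j,1}(h)$ and $b_{j,2}(h)$, where $h$ is a fresh root generated by a constant $d$.

**Ladders.** For words $\alpha,\beta$, the *ladder* $L(\alpha,\beta)$ has two tracks. From left to right, it consists of:

1. the gates $1,\dots,\ell$;
2. the word $\alpha$ spelled on the first track, and $\beta$ on the second;
3. the gates $\ell,\dots,1$.

Consecutive links on a track share a wire. The *outputs* of a ladder are its four end wires and all its readings.

**The Instance.** The data generator of $I_F$ is the disjoint union of the following components.

- *Calibration.* For each symbol $f\ne d$ used in the instance, an observed variable generated by $f$, whose parents are fresh observed roots generated by $c$.
- *Relations.* The ladders $L(\varepsilon,\varepsilon)$, $L(\delta,\delta)$ for $\delta\in\Delta$, and $L(r,\varepsilon)$ for $r\in\mathcal R$. Exactly their outputs are observed.
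- *Query.* An entirely hidden ladder $L(\omega,\varepsilon)$ with outputs $\boldsymbol w$, a hidden root $u$ generated by $c$, and the observed variables $x=f_1(u)$ and $y=f_2(\boldsymbol w,u,x)$.

**Theorem 2 (Correctness of the reduction).**

1. *If $F$ has no trajectory, then $I_F$ is identifiable over every finite or countably infinite domain.*
2. *If $F$ has a trajectory, then $I_F$ has a counterexample over $\mathbb N$. If $F$ has a periodic trajectory, then $I_F$ has a counterexample over a finite domain. In both cases all kernels can be taken strictly positive, with the two interpretations differing only in $d$.*

The number of symbols can then be reduced by passing arguments one at a time.

**Proposition 3 (One mechanism suffices).** *Every instance can be effectively transformed into one that uses a single constant and a single binary symbol. The transformation preserves both identifiability and non-identifiability, over $\mathbb N$ and over the class of finite domains.*

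## 6 Operator Semantics of Ladders

Fix an interpretation in which every symbol other than $d$ is strictly positive. In the complex Hilbert space $L^2(\mathcal O,c)$, define the vectors $a_{s,z}(u)=a(s\mid u,z)$, and let $H$ be their closed span.

A link with readings $s,s'$ and centre distribution $\pi$ defines the operator
$$R^\pi(s,s')=\sum_z\pi(z)\,|a_{s,z}\rangle\langle a_{s',z}|.$$
It maps into $H$ and vanishes on $H^\perp$, so we regard it as an operator on $H$.

For a word $\alpha$ and values $\boldsymbol s$ of its readings, let $R_\alpha(\boldsymbol s)$ be the product of the operators of its links. Let $R_\alpha$ be the sum of $R_\alpha(\boldsymbol s)$ over all $\boldsymbol s$ in which the two readings of every link coincide. The empty word gives the identity.

A $j$-gate defines the operator
$$Z_j(s_1,s_1',s_2,s_2')=\sum_h d(h)\,R^{b_{j,1}(\cdot\mid h)}(s_1,s_1')\otimes R^{b_{j,2}(\cdot\mid h)}(s_2,s_2')$$
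on $H\otimes H$. Let $X(\boldsymbol s)$ be the product of these operators for $j=1,\dots,\ell$.

**Proposition 4 (Observational equivalence).** *Let $\xi,\xi'$ be interpretations as above that differ at most in $d$. Let $X,X'$ be their gate products.*

1. *Each $R_\alpha$ is bounded and injective, has dense range, and satisfies $R_{\alpha^*}=R_\alpha^*$. It is compact if $\alpha\neq\varepsilon$, and positive if $\alpha\in\mathcal P$.*
2. *If $L(\varepsilon,\varepsilon)$ has the same output distribution under $\xi$ and $\xi'$, then some unitary $U$ on $H\otimes H$ satisfies*
$$U\,X(\boldsymbol s)^*=X'(\boldsymbol s)^*\quad\text{for all }\boldsymbol s.\tag{1}$$
3. *Suppose that a unitary $U$ satisfies (1). Then $L(\alpha,\beta)$ has the same output distribution under $\xi$ and $\xi'$ if and only if $U$ commutes with every $R_\alpha(\boldsymbol s)\otimes R_\beta(\boldsymbol s')$.*

The next proposition is the main step toward identifiability. It is where compactness is used.

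**Proposition 5 (Forced commutation).** *Suppose that $F$ has no trajectory. If a unitary $U$ commutes with $R_\delta\otimes R_\delta$ for all $\delta\in\Delta$ and with $R_r\otimes1$ for all $r\in\mathcal R$, then it commutes with $1\otimes R_\omega$.*

## 7 Limits on Reasoning About Statistical Causality

**Calculi and Counterexamples.** Without sharing, both answers to an identification problem have finite certificates. With sharing over $\mathbb N$, neither answer has them in general.

**Corollary 1.**

1. *No recursively enumerable calculus derives exactly the identifiable instances, either over $\mathbb N$ or over all finite domains. Over $\mathbb N$, neither identifiability nor its failure is arithmetical.*
2. *Some instance is identifiable over every finite domain and has no computable counterexample over $\mathbb N$, yet is not identifiable over $\mathbb N$.*

Here a counterexample is *computable* if the entries of its kernels are uniformly computable reals.

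**Axiomatizing StaCL.** We read StaCL as intended in [10]: distinct symbols sample independently, and $\mathit{pos}$ means full support.

Given an instance, take two disjoint copies of its data generator, marking the second with primes and ordering its variables in the same way. Give each symbol occurrence a new name. The result $\hat g$ satisfies the at-most-once condition. Let $\psi$ equate any two symbols that lie in the same copy and originally had the same name. For deterministic constants $e,e'$, Definition 1 says exactly that
$$\models_{\hat g}\ \big(\psi\wedge\mathit{pos}(\boldsymbol v)\wedge\boldsymbol v=\boldsymbol v'\wedge e=e'\big)\rightarrow\lceil e/x,\,e'/x'\rceil\,(y=y').$$
Theorem 1 therefore gives the following.

**Corollary 2.** *Under this reading, validity of StaCL judgments over $\mathbb N$ is $\Pi^1_1$-hard, even without causal predicates or lazy interventions. No recursively enumerable deductive system is sound and complete for these judgments.*

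## 8 Conclusion

We determined the complexity of causal identification with shared mechanisms over $\mathbb N$ and over the class of finite domains. For one fixed finite domain the problem is decidable by real algebra. Our counterexamples use specially chosen kernels, so the theorems say nothing about identifiability at generic parameters. We have not treated continuous distributions. It remains to find useful patterns of sharing that admit a complete calculus.

## References

1. Abadi, M., Halpern, J.Y.: Decidability and expressiveness for first-order logics of probability. Inf. Comput. 112 (1994)
2. Alur, R., Henzinger, T.A.: A really temporal logic. J. ACM 41 (1994)
3. Ballantine, C.S.: Products of positive definite matrices. III. J. Algebra 10 (1968)
4. Baumslag, G., Solitar, D.: Some two-generator one-relator non-Hopfian groups. Bull. Amer. Math. Soc. 68 (1962)
5. Clifford, A.H.: Representations induced in an invariant subgroup. Ann. Math. 38 (1937)
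6. Gogacz, T., Marcinkowski, J.: The hunt for a red spider: Conjunctive query determinacy is undecidable. In: Proc. LICS (2015)
7. Harel, D.: Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. J. ACM 33 (1986)
8. Huang, Y., Valtorta, M.: Pearl's calculus of intervention is complete. In: Proc. UAI (2006)
9. Ibeling, D., Icard, T., Mossé, M.: On probabilistic and causal reasoning with summation operators. arXiv:2405.03069 (2024)
10. Kawamoto, Y., Sato, T., Suenaga, K.: Formalizing statistical causality via modal logic. arXiv:2210.16751 (2022)
11. Kivva, Y., Novik, A., Kiyavash, N.: On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916 (2026)
12. Kühne, L., Yashfe, G.: On entropic and almost multilinear representability of matroids. arXiv:2206.03465 (2022)
13. Li, C.T.: Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Trans. Inf. Theory 69 (2023)
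14. Mihailova, K.A.: The occurrence problem for direct products of groups. Dokl. Akad. Nauk SSSR 119 (1958)
15. Pearl, J.: Causal diagrams for empirical research. Biometrika 82 (1995)
16. Rabel, M., Runge, J.: Symmetries and causality: Causal effect identification beyond IID data. arXiv:2609.03697 (2026)
17. Shpitser, I., Pearl, J.: Identification of joint interventional distributions in recursive semi-Markovian causal models. In: Proc. AAAI (2006)
18. Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press (1951)
19. Tikka, S., Hyttinen, A., Karvanen, J.: Identifying causal effects via context-specific independence relations. In: Proc. NeurIPS (2019)

## Appendix

The proofs are arranged as follows.

- Appendix A proves Propositions 1 and 2.
- Appendix B proves Propositions 4 and 5 and the first part of Theorem 2.
- Appendix C constructs the counterexamples of Theorem 2.
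- Appendix D proves Proposition 3, Theorem 1, and Corollary 1.

## A Proofs for Trajectories and Groups

### A.1 Proof of Proposition 1

A nondeterministic two-counter machine has locations $1,\dots,r$ and finitely many transitions between them. Each transition increments a counter, decrements a nonzero counter, or checks that a counter is zero. The machine starts at location $1$ with both counters zero. An infinite computation is *recurring* if it visits location $1$ infinitely often. The existence of a recurring computation is $\Sigma^1_1$-hard [2, 7].

Use states $t=(\phi,l,C_1,C_2,T)\in(0,\infty)^5$. Here $\phi$ is a flag, $l$ is the location, $C_i$ is one more than counter $i$, and $T$ is a timer. Call a state *initial* if $l=C_1=C_2=1$, and *idle* if $l=r+1$. Impose three conditions on a pair $(t,t')$:

- (a) $\phi=1$, or $t$ is initial.
- (b) Either $t$ is idle and $t'$ is idle or initial, or $(l',C_1',C_2')$ follows from $(l,C_1,C_2)$ by a transition.
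- (c) $l=1$, or $l=r+1$, or $T'=T-1$.

A zero check is the equation $C_i=1$. A decrement is $C_i'=C_i-1$, and positivity of $C'_i$ supplies its guard. So the conditions are built from integer linear equations by conjunction and disjunction. Sums of squares and products turn them into one equation $F(t,t')=0$.

In a trajectory, $t_0$ is initial by (a), and $t_0,t_1,\dots$ is a computation by (b). If it visited location $1$ only finitely often, (c) would eventually make the timer negative. Hence it is recurring.

Conversely, precede a recurring computation by idle states. Set $\phi=2$ at time $0$ and $\phi=1$ elsewhere. At time $n$, let $T$ be one plus the distance to the first visit to location $1$ at or after $n$. This is a trajectory, which proves the first claim.

For the second claim, give the deterministic machine a new starting location $1$. Replace halting by a routine that empties the counters and returns to location $1$. If the original machine does not halt, there is no recurring computation and hence no trajectory. If it halts, the new computation is periodic. Extend it periodically to $\mathbb Z$, with the timer as above and with $\phi=2$ at initial states and $\phi=1$ elsewhere. ∎

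### A.2 Proof of Proposition 2

Let $\rho$ act on $W$, and put $M=\rho(m)$ and $D=\rho(p_0)$.

We first show that $M$ is unipotent. Since $DMD^{-1}=M^2$, squaring permutes the finite spectrum of $M$. Choose $j\ge1$ with $\lambda^{2^j}=\lambda$ for every eigenvalue $\lambda$. By uniqueness of the Jordan decomposition, the semisimple part $M_s$ satisfies $DM_sD^{-1}=M_s^2$. Hence $D^j$ commutes with $M_s$. The matrix $D$ is diagonalizable with positive eigenvalues, so it is a polynomial in $D^j$ and also commutes with $M_s$. Thus $M_s=M_s^2$, and $M_s=1$.

Let $Y=\log M$ be the nilpotent logarithm. For $1\le i\le k$, let $T_{n,i}$ be conjugation by $\rho(p_i^{(n)})$ on $\operatorname{End}(W)$, and write $T_n=(T_{n,1},\dots,T_{n,k})$. These operators are diagonalizable with positive eigenvalues.

Conjugate (G2) and (G3) by $\tau^n$ in $\Gamma$. Since $\tau$ commutes with $m$, we obtain the corresponding relations among $m$, $p_i^{(n)}$, and $p_i^{(n+1)}$ in $\Lambda$. Thus the operators in $T_n$ and $T_{n+1}$ commute pairwise. The logarithm of a product of commuting unipotent matrices is the sum of their logarithms, so
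$$F(T_n,T_{n+1})\,Y=0\qquad(n\in\mathbb Z).\tag{2}$$

Let $Q_n(t)$ be the joint eigenprojection of $T_n$ for $t\in(0,\infty)^k$, and let $S_n=\{t:Q_n(t)Y\ne0\}$. Since $\rho(\omega)\ne1$, we have $T_{0,1}Y\ne Y$. So some $t_0\in S_0$ has $t_{0,1}\ne1$.

If $t\in S_n$, choose $t'$ with $Q_{n+1}(t')Q_n(t)Y\ne0$. The two projections commute, so $t'\in S_{n+1}$. Applying them to (2) gives $F(t,t')=0$. In the same way, $t$ has a predecessor in $S_{n-1}$. Extending $t_0$ in both directions gives a trajectory. ∎

## B Proof of Identifiability

### B.1 Proof of Proposition 4

*Claim 1.* The operators $R^\pi(s,s)$ are positive, and their traces sum to
$$\sum_{z,u}\pi(z)c(u)\sum_s a(s\mid u,z)^2\le1.$$
So $R^\pi=\sum_sR^\pi(s,s)$ converges absolutely in norm and is positive and compact. Moreover,
$$\langle\eta,R^\pi\eta\rangle=\sum_{s,z}\pi(z)\,|\langle a_{s,z},\eta\rangle|^2.$$
If $\pi$ is strictly positive, then $R^\pi$ is injective on $H$. Being self-adjoint, it also has dense range. Each $R_\alpha$ is a product of such operators, and $R_{\alpha^*}$ is the same product in reverse order. The claim follows.

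*Two observations.* First, sum $Z_j(s_1,s_1,s_2,s_2)$ over $s_1,s_2$. The result is a mixture of tensor products of positive injective operators. It is therefore positive and injective, whatever $d$ is. A product of these sums has dense range. Hence the ranges of the operators $X(\boldsymbol s)^*$ span a dense subspace of $H\otimes H$, and likewise for $X'$.

Second, summing out an interior wire against $c$ composes the adjacent integral operators on $L^2(\mathcal O,c)$. Exchanging the two readings of each link in a gate takes its adjoint. Thus the conditional probability of the readings of $L(\alpha,\beta)$, given the end wires, is the integral kernel of
$$X(\boldsymbol s_0)\,\big(R_\alpha(\boldsymbol s)\otimes R_\beta(\boldsymbol s')\big)\,X(\boldsymbol s_1)^*.\tag{3}$$
Here $\boldsymbol s_1$ lists the readings of the last $\ell$ gates in mirrored order. Since $c$ is strictly positive, the output distributions agree exactly when all operators (3) agree.

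*Claim 2.* By (3), $X(\boldsymbol s_0)X(\boldsymbol s_1)^*=X'(\boldsymbol s_0)X'(\boldsymbol s_1)^*$ for all $\boldsymbol s_0,\boldsymbol s_1$. So the map
$$\sum_iX(\boldsymbol s_i)^*\eta_i\ \longmapsto\ \sum_iX'(\boldsymbol s_i)^*\eta_i$$
on finite sums is well defined and isometric. Its domain and range are dense, so it extends to a unitary $U$.

*Claim 3.* Let $K$ be the middle factor of (3). By (1), the difference between the two versions of (3) is
$$X(\boldsymbol s_0)\,(K-U^*KU)\,X(\boldsymbol s_1)^*.$$
By density, this vanishes for all $\boldsymbol s_0,\boldsymbol s_1$ exactly when $K=U^*KU$. ∎

### B.2 Proof of Proposition 5

Let $\mathcal C$ be the algebra of bounded operators commuting with $U$. We use the following cancellation rule:
$$\text{if }KK'\in\mathcal C,\ K'\in\mathcal C,\text{ and }K'\text{ has dense range, then }K\in\mathcal C.\tag{4}$$
Indeed, the hypotheses give $(UK-KU)K'=0$.

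**Step 1: Trivial words.** Call a word $\alpha$ *neutral* if $1\otimes R_\alpha\in\mathcal C$. By (4), whenever $R_\alpha\otimes R_\beta\in\mathcal C$, we have $R_\alpha\otimes1\in\mathcal C$ if and only if $\beta$ is neutral.

Taking products in the hypothesis gives $R_\alpha\otimes R_\alpha\in\mathcal C$ for every $\alpha$. So $\alpha$ is neutral if and only if $R_\alpha\otimes1\in\mathcal C$. Taking products also gives $R_{\alpha r\beta}\otimes R_{\alpha\beta}\in\mathcal C$ for $r\in\mathcal R$. So $\alpha r\beta$ is neutral if and only if $\alpha\beta$ is. Hence every word representing $1\in\Gamma$ is neutral.

**Step 2: Minimal projections.** For $\gamma\in\Gamma$, let $\mathcal E_\gamma$ be the weak operator closure of the span of the operators $R_\alpha$ with $\alpha$ representing $\gamma$. Multiplication is separately continuous in this topology, so $\mathcal E_\gamma\mathcal E_{\gamma'}\subseteq\mathcal E_{\gamma\gamma'}$.

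Since $\mathcal R$ is closed under $*$, the unital algebra $\mathcal N=\mathcal E_1$ is closed under adjoints. It is therefore a von Neumann algebra. The condition $1\otimes B\in\mathcal C$ is weakly closed in $B$, as one sees by testing it between elementary tensors. Step 1 thus gives $1\otimes\mathcal N\subseteq\mathcal C$. It remains to prove that $R_\omega\in\mathcal N$.

The algebra $\mathcal N$ contains $R_{\bar\tau\tau}=R_\tau^*R_\tau$, which is compact, positive, and injective. Its eigenprojections belong to $\mathcal N$, have finite rank, and sum to the identity. Splitting them further, we write the identity as a strongly convergent sum of finite-rank minimal projections $e$ of $\mathcal N$. Each satisfies $e\mathcal Ne=\mathbb Ce$. Fix one such $e$.

**Step 3: A finite-dimensional representation.** Let $0\ne K\in e\mathcal E_\gamma e$, and choose a word $\beta$ representing $\gamma^{-1}$. Then $B=R_\beta K$ lies in $\mathcal Ne$, and it is nonzero because $R_\beta$ is injective. Hence $B^*B=\lambda e$ for some $\lambda>0$. The operator
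$$K'=\lambda^{-1}B^*R_\beta\,e\ \in\ e\mathcal E_{\gamma^{-1}}e$$
satisfies $K'K=e$. Since $eH$ is finite-dimensional, $K$ is invertible on $eH$ with inverse $K'$. For any $K_1\in e\mathcal E_\gamma e$ we have $K'K_1\in\mathbb Ce$, so $K_1$ is a scalar multiple of $K$.

It follows that $\Gamma_e=\{\gamma:e\mathcal E_\gamma e\ne0\}$ is a subgroup of $\Gamma$. It also follows that conjugation by a nonzero element of $e\mathcal E_\gamma e$ depends only on $\gamma$. This defines a representation $\rho_e$ of $\Gamma_e$ on $\operatorname{End}(eH)$.

**Step 4: Positivity.** For $p\in\mathcal P$, the element $p^{(n)}$ is represented by a word $\beta p\beta^*$, where $\beta$ is a power of $\tau$ or $\bar\tau$. Its operator $R_\beta R_pR_\beta^*$ is positive and injective. Its compression to $eH$ is therefore positive definite. Conjugation by a positive definite matrix is diagonalizable with positive eigenvalues. Hence $\Lambda\subseteq\Gamma_e$, and $\rho_e$ restricts to a positive representation of $\Lambda$.

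By Proposition 2, $\rho_e(\omega^{-1})=1$. Thus a nonzero element of $e\mathcal E_{\omega^{-1}}e$ is a scalar on $eH$, which means that $e\in\mathcal E_{\omega^{-1}}$. Consequently $R_\omega e\in\mathcal N$. Summing over $e$ gives $R_\omega\in\mathcal N$. ∎

### B.3 Proof of Theorem 2(1)

Let $\xi,\xi'$ have the same strictly positive observational distribution. The calibration components show that they agree on every symbol other than $d$, and that those symbols are strictly positive.

Take $U$ from Proposition 4(2). Apply Proposition 4(3) to the observed ladders and sum over coinciding readings, on one track or on both. This shows that $U$ commutes with all operators
$$R_\delta(\boldsymbol s)\otimes R_\delta,\qquad R_\delta\otimes R_\delta,\qquad R_r\otimes1.$$
By Proposition 5, it commutes with $1\otimes R_\omega$. Multiplying operators of the first kind, we see that it also commutes with
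$$R_\omega(\boldsymbol s)\otimes R_\omega=(R_\omega(\boldsymbol s)\otimes1)(1\otimes R_\omega).$$
By (4), it commutes with every $R_\omega(\boldsymbol s)\otimes1$. Proposition 4(3) now gives $P_\xi(\boldsymbol w)=P_{\xi'}(\boldsymbol w)$. Therefore
$$P(y\mid do(x))=\sum_{\boldsymbol w,u}P(\boldsymbol w)\,c(u)\,f_2(y\mid\boldsymbol w,u,x)$$
is the same under both interpretations. ∎

## C Construction of Counterexamples

In this section, we prove Theorem 2(2).

### C.1 Two Lemmas

We use Ballantine's theorem [3]: every real square matrix with positive determinant is a product of five real symmetric positive definite matrices.

Let $V=\mathbb R^2\otimes\mathbb R^2$. Let $S$ be the symmetric orthogonal operator on $V\otimes V$ that exchanges the first $\mathbb R^2$ factors of the two copies of $V$.

**Lemma 1 (Factoring the swap).** *There are $\ell\ge1$ and symmetric operators $A_j,B_j$ on $V$, of norm at most $1$, such that $S=C_1\cdots C_\ell$ with $C_j=I+\frac14A_j\otimes B_j$.*

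*Proof.* Put $\Pi=\left(\begin{smallmatrix}0&0\\0&1\end{smallmatrix}\right)\otimes I_2$ and $N=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\otimes I_2$. The standard expression of a swap by three controlled negations is $S=CC'C$, where
$$C=I+\Pi\otimes(N-I),\qquad C'=I+(N-I)\otimes\Pi.$$
Since $\det N=1$, the matrix $N$ is a product of positive definite matrices. Writing each as a power of a high root, we may assume that every factor $P$ satisfies $\|P-I\|\le\frac14$. The maps $P\mapsto I+\Pi\otimes(P-I)$ and $P\mapsto I+(P-I)\otimes\Pi$ are multiplicative. So $C$ and $C'$ factor as required. ∎

This fixes the constant $\ell$ of Section 5.

Let $E$ be a real Hilbert space with a fixed finite or countable orthonormal basis. Call an operator $\Sigma$ *admissible* if it is block diagonal for some partition of the basis into finite sets, every block is positive definite, and $\operatorname{tr}\Sigma<1$.

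**Lemma 2 (Realizing covariances).** *For any countable family of admissible operators, there is a countable set $\Phi=-\Phi$ of finitely supported vectors of norm $0$ or $1$ with the following properties.*

- *$\Phi$ contains $0$ and the basis vectors.*
- *Each $\Sigma$ in the family equals $\sum_{v\in\Phi}\pi(v)\,vv^{\mathsf T}$ for a strictly positive distribution $\pi$ on $\Phi$ with $\pi(v)=\pi(-v)$.*

*If the family and the basis are finite, then $\Phi$ can be taken finite.*

*Proof.* For each $\Sigma$, choose an orthonormal eigenbasis in each block. Let $\Phi$ consist of these eigenvectors, the basis vectors, and $0$, closed under changing the signs of coordinates. Each orbit under sign changes is finite.

Fix $\Sigma$. Let $D$ be the diagonal operator that equals the least eigenvalue of $\Sigma$ on each block. Enumerate the nonzero orbits by $i=1,2,\dots$. Spread the mass $2^{-i}\min_jD_{jj}$ uniformly over orbit $i$, where $j$ ranges over its support. The resulting second moment is diagonal and at most $D$.

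Add symmetric masses on the basis vectors and their negatives to reach $D$. Add symmetric masses on the eigenvectors and their negatives to reach $\Sigma$. The total mass is now $\operatorname{tr}\Sigma<1$. Put the remainder on $0$. ∎

### C.2 Covariances from a Trajectory

Let $(t_n)$ be a trajectory, and put $J=\mathbb Z$. For the finite counterexample, put instead $J=\mathbb Z/n_0\mathbb Z$, where $n_0\ge2$ is a period. Let $E=\bigoplus_{n\in J}V_n$ be the Hilbert sum of copies of $V$. Fix a strictly positive distribution $\mu$ on $J$, and define
$$\Sigma_0=\tfrac1{16}\bigoplus_n\mu_nI_V,\qquad\widetilde\Sigma=\Sigma_0^{1/2}\,\Sigma\,\Sigma_0^{1/2}.$$

Suppose that positive definite matrices $P_b$ are given on the finite blocks $b$ of a partition of the basis. For sufficiently small numbers $\lambda_b>0$, the operator $\Sigma=\bigoplus_b\lambda_b\Sigma_0^{-1/2}P_b\Sigma_0^{-1/2}$ is admissible, and $\widetilde\Sigma=\bigoplus_b\lambda_bP_b$. So we may prescribe $\widetilde\Sigma$ up to a positive scalar on each block.

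**Letters.** Define positive definite $2\times2$ matrices
$$\rho_n(p_0)=\operatorname{diag}(2,1),\qquad\rho_n(p_i)=\operatorname{diag}(t_{n,i},1)\quad(1\le i\le k).$$
Choose positive definite $\rho_n(m_1),\dots,\rho_n(m_5)$, independent of $n$, with product $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. For $p\in\mathcal P$, choose admissible $\Sigma_p,\Sigma_{\bar p}$ such that, on each $V_n$, the operators $\widetilde\Sigma_p$ and $\widetilde\Sigma_{\bar p}$ are positive multiples of $\rho_n(p)\otimes I_2$ and $\rho_n(p)^{-1}\otimes I_2$, respectively.

**The Shift.** The map $n\mapsto n-1$ is the reflection $n\mapsto1-n$ followed by the reflection $n\mapsto-n$. On each two-element orbit of a reflection, factor $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)\otimes I_V$ into five positive definite matrices. On a fixed point, use five identities.

Prescribe these factors as the blocks of $\widetilde\Sigma_{q_1},\dots,\widetilde\Sigma_{q_5}$ for $n\mapsto-n$, and of $\widetilde\Sigma_{q_6},\dots,\widetilde\Sigma_{q_{10}}$ for $n\mapsto1-n$. Then $\widetilde\Sigma_{q_1}\cdots\widetilde\Sigma_{q_{10}}$ maps each $V_n$ to $V_{n-1}$ by a nonzero scalar.

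**Words.** Let $M_\alpha$ be the product of the operators $\widetilde\Sigma_p$ along the links that spell $\alpha$. For $p\in\mathcal P$, the operator $M_{p^{(1)}}$ acts on $V_n$ as a nonzero multiple of $\rho_{n+1}(p)\otimes I_2$. Hence $M_{m_\nu}$ acts on $V_n$ as a nonzero multiple of
$$\begin{pmatrix}1&(t_n,t_{n+1})^\nu\\0&1\end{pmatrix}\otimes I_2.$$
Since $F(t_n,t_{n+1})=0$, relation (G3) holds up to a scalar on each $V_n$. So do (G1), (G2), and the inverse relations. Also $M_{r^*}=M_r^{\mathsf T}$. We conclude:

- **(M1)** For every $r\in\mathcal R$, the operator $M_r$ is a scalar on each $V_n$.
- **(M2)** On $V_0$, the operator $M_\omega$ is a nonzero multiple of $\left(\begin{smallmatrix}1&t_{0,1}-1\\0&1\end{smallmatrix}\right)\otimes I_2$, which is not a scalar.

**Gates.** Let $\mathcal H=J\times\{\pm1\}^2$. For $\eta=(n,\epsilon_1,\epsilon_2)\in\mathcal H$, put
$$\Sigma_{j,1}(\eta)=\Sigma_0+\tfrac1{16}(I+\epsilon_1A_j)_n,\qquad\Sigma_{j,2}(\eta)=\Sigma_0+\tfrac1{16}(I+\epsilon_2B_j)_n.$$
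The subscript $n$ means that the operator acts on $V_n$ and is zero elsewhere. These operators have trace at most $3/4$ and are admissible.

### C.3 The Two Interpretations

Apply Lemma 2 to $\Sigma_0$ and all the covariances just defined. Let
$$\mathcal O=\Phi\times\{\pm1\}\times\mathcal H,$$
with coordinate maps $\varphi,\sigma,\eta$. This domain is finite if $J$ is finite, and countably infinite otherwise.

Let $\pi_\Sigma$ be the product of the distribution from Lemma 2, a uniform sign, and a fixed strictly positive distribution on $\mathcal H$. Both interpretations use
$$c=\pi_{\Sigma_0},\qquad c_p=\pi_{\Sigma_p},\qquad b_{j,i}(\cdot\mid h)=\pi_{\Sigma_{j,i}(\eta(h))},$$
$$a(s\mid u,z)=c(s)\Big(1+\tfrac12\sigma(s)\langle\varphi(u),\varphi(z)\rangle\Big).$$
Under $d$, the first two coordinates are distributed as under $c$. The third is independent of them and equals $(n,\epsilon_1,\epsilon_2)$ with probability $\mu_n(1+\theta_n\epsilon_1\epsilon_2)/4$, where
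$$\theta_n=0\ \text{ in }\xi,\qquad\theta_n=\frac{1+3\mu_n}{4}<1\ \text{ in }\xi'.$$
All these kernels are strictly positive. We define $f_1,f_2$ in Appendix C.4.

**Link Operators.** For $\lambda\in\mathbb R$ and finitely supported $v\in E$, the function $\lambda+\langle\varphi(\cdot),\Sigma_0^{-1/2}v\rangle$ has squared norm $\lambda^2+\|v\|^2$ in $L^2(\mathcal O,c)$. Under this isometry, $a_{s,z}$ corresponds to
$$c(s)\Big(1,\ \tfrac12\sigma(s)\,\Sigma_0^{1/2}\varphi(z)\Big).$$
These vectors span a dense subspace of $\mathbb R\oplus E$, so $H$ is its complexification. Since $\varphi$ has mean zero under $\pi_\Sigma$,
$$R^{\pi_\Sigma}(s,s')=c(s)c(s')\Big(1\oplus\tfrac14\sigma(s)\sigma(s')\,\widetilde\Sigma\Big).\tag{5}$$
In particular, $R_\alpha(\boldsymbol s)=\lambda\oplus\lambda'M_\alpha$ for nonzero scalars $\lambda,\lambda'$.

**Gate Operators.** Split $(\mathbb R\oplus E)^{\otimes2}$ into the *cells*
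$$\mathbb R\otimes\mathbb R,\qquad V_n\otimes\mathbb R,\qquad\mathbb R\otimes V_n,\qquad V_n\otimes V_{n'}.$$
Call the cells $V_n\otimes V_n$ *diagonal*. For an operator $C$ on $V\otimes V$, let $[C]$ act as $C$ on every diagonal cell and as the identity on all other cells.

By (5), each gate operator preserves every cell. On a non-diagonal cell, no term contains both signs $\epsilon_1,\epsilon_2$. Averaging over the signs therefore gives a scalar that does not depend on $\theta$.

On the diagonal cell $V_n\otimes V_n$, the average of $16^2\,\Sigma_{j,1}(\eta)\otimes\Sigma_{j,2}(\eta)$ under $d$ is
$$\big((1-\mu_n)\mu_n^2+\mu_n(1+\mu_n)^2\big)I+\mu_n\theta_nA_j\otimes B_j=\mu_n\big((1+3\mu_n)I+\theta_nA_j\otimes B_j\big).$$
This equals $\mu_n(1+3\mu_n)I$ under $\xi$, and $\mu_n(1+3\mu_n)C_j$ under $\xi'$. The remaining factors from (5) are scalars on the cell and are the same in both interpretations.

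Thus $Z_j(\boldsymbol s)$ is a scalar on every cell, and $Z_j'(\boldsymbol s)=Z_j(\boldsymbol s)[C_j]$. By Lemma 1, $X'(\boldsymbol s)=X(\boldsymbol s)[S]$. The self-adjoint unitary $U=[S]$ therefore satisfies (1).

**Ladders.** By (5) and Proposition 4(3), the output distributions of $L(\alpha,\beta)$ agree exactly when $[S]$ commutes with $M_\alpha\otimes M_\beta$ on $E\otimes E$. This is clear for $L(\varepsilon,\varepsilon)$. The other observed ladders are checked as follows.

- For $\delta\notin\{\tau,\bar\tau\}$, the operator $M_\delta\otimes M_\delta$ preserves the cells. On a diagonal cell it has the form $(P\otimes I_2)\otimes(P\otimes I_2)$, which commutes with $S$.
- For $\delta\in\{\tau,\bar\tau\}$, it maps cells to cells by scalars. It sends diagonal cells to diagonal cells and non-diagonal cells to non-diagonal cells.
- For $r\in\mathcal R$, the operator $M_r\otimes1$ is a scalar on each cell by (M1).

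So all observed ladders agree. By (M2), however, $M_\omega\otimes1$ does not commute with $S$ on $V_0\otimes V_0$. Hence $P_\xi(\boldsymbol w=\boldsymbol w_0)\ne P_{\xi'}(\boldsymbol w=\boldsymbol w_0)$ for some value $\boldsymbol w_0$.

### C.4 The Query

In both interpretations, use the strictly positive kernels
$$f_1(x\mid u)=c(x)\Big(1+\tfrac12\sigma(x)\sigma(u)\Big),$$
$$f_2(y\mid\boldsymbol w,u,x)=c(y)\Big(1+\tfrac14\sigma(y)\big(1-2\sigma(x)\sigma(u)\big)\mathbf 1[\boldsymbol w=\boldsymbol w_0]\Big).$$
For a fixed value of $x$ and $u\sim c$, the sign $\chi=\sigma(x)\sigma(u)$ is uniform, and $(1+\chi/2)(1-2\chi)$ has mean zero. Therefore $P(x,y)=c(x)c(y)$ under both interpretations.

The calibration components do not involve $d$, and distinct components are independent. So the two observational distributions are equal and strictly positive. On the other hand,
$$P(y\mid do(x))=c(y)\Big(1+\tfrac14\sigma(y)\,P(\boldsymbol w=\boldsymbol w_0)\Big)$$
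differs between $\xi$ and $\xi'$. This proves Theorem 2(2). ∎

## D Proofs of the Complexity Results

### D.1 Proof of Proposition 3

List the original symbols as $f_1,\dots,f_r$. Introduce a new constant $c_*$ and a binary symbol $f$. Each occurrence of $\bullet$ below denotes a fresh hidden root generated by $c_*$. Put $N_0=\bullet$ and $N_{i+1}=f(\bullet,N_i)$. Replace each assignment $v=f_i(v_1,\dots,v_k)$ by
$$v=f\big(f(\cdots f(f(N_i,v_1),v_2)\cdots,v_k),\ \bullet\big),$$
using fresh hidden variables for the intermediate terms. For $k=0$ this reads $v=f(N_i,\bullet)$.

Given an interpretation of $c_*$ and $f$, summing out the new variables gives one kernel for each $f_i$. The distributions of the original variables are unchanged, also under interventions on $x$. So a counterexample for the new instance gives one for the original instance over the same domain.

Conversely, take a counterexample for the original instance over $\mathcal O$. Let $\mathcal K$ consist of $(0)$ and all tuples $(i,o_1,\dots,o_j)$ with $1\le i\le r$ and $j$ between $0$ and the arity of $f_i$. Fix $o_*\in\mathcal O$ and a strictly positive distribution $\pi$ on $\mathcal K$. On the domain $\mathcal O\times\mathcal K$, let $c_*$ be the point mass at $(o_*,(0))$. For each of the two interpretations, define $f((o,\kappa),(o',\kappa'))$ as follows.

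- If $\kappa=(0)$ and $\kappa'=(i)$ with $0\le i<r$, return $(o_*,(i+1))$.
- If $\kappa=(i,o_1,\dots,o_j)$ with $i\ge1$ and $j$ less than the arity of $f_i$, return $(o_*,(i,o_1,\dots,o_j,o'))$.
- If $\kappa$ has this form and $j$ equals the arity, sample from $f_i(\cdot\mid o_1,\dots,o_j)\otimes\pi$.
- Otherwise, return $(o_*,(0))$.

Each original variable now carries its old value together with independent noise of distribution $\pi$. The observational distributions remain equal and strictly positive, and the effects still differ. The new domain is finite if $\mathcal O$ is finite, and countably infinite if $\mathcal O$ is. ∎

### D.2 Proof of Theorem 1

*Upper bounds.* A pair of interpretations over $\mathbb N$ is coded by one real. Every probability in Definition 1 is a countable sum of products of nonnegative kernel entries. Being a counterexample is therefore an arithmetical property of the code, and identifiability over $\mathbb N$ is $\Pi^1_1$.

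For each finite domain size, the existence of a counterexample is a first-order sentence over the real field, which is decidable [18]. Hence identifiability over all finite domains is $\Pi^0_1$.

*Lower bounds.* The map $F\mapsto I_F$ is computable. By Theorem 2, $I_F$ is identifiable over $\mathbb N$ exactly when $F$ has no trajectory. Proposition 1(1) gives $\Pi^1_1$-hardness.

For the polynomials of Proposition 1(2), Theorem 2 shows that $I_F$ is identifiable over all finite domains exactly when the machine does not halt. This gives $\Pi^0_1$-hardness. Proposition 3 transfers both lower bounds to one constant and one binary symbol. ∎

### D.3 Proof of Corollary 1

A $\Pi^0_1$-complete set is not recursively enumerable. Neither a $\Pi^1_1$-complete set nor its complement is arithmetical. This proves the first claim.

For the second, let $\mathcal A$ be the set of instances that have a finite counterexample or a computable counterexample over $\mathbb N$. By the upper-bound arguments above, $\mathcal A$ is arithmetical.

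A counterexample over a finite domain $\mathcal O$ gives one over $\mathcal O\times\mathbb N$: attach to each variable independent noise of a fixed strictly positive distribution, and let all kernels ignore the noise of their inputs. Hence $\mathcal A$ is contained in the set of instances that are not identifiable over $\mathbb N$. That set is not arithmetical, so the containment is strict. ∎
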